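# A Short Regret Proof for Locally Differentially Private Data Markets using a Bounded Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xiao, Li and Zhang proposed modified stochastic gradient descent (MSGD) for buying personal data from owners who randomize both their records and their decisions. Their main theorem is a regret bound of $\mathcal O(T^{5/6}\sqrt{\log(T^{1/3})})$, and it rests on an imported high-probability analysis of stochastic gradient descent. We give a short proof that imports no such result. After $k$ updates, $k$ times the learning error is a walk with bounded steps and no outward drift. One convexity inequality bounds this walk, and it also bounds the privacy noise in the price. The mechanism as printed needs two corrections: a weight in the owner's gradient and a constant factor in the price margin. With them, we obtain the stated rate for the original parameters and all admissible batch sizes. We also prove that the bound is false if either correction is omitted.

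**Index Terms**—Local differential privacy, data pricing, regret, stochastic gradient descent

## 1 Introduction

A collector of personal data would like to pay each owner exactly her cost. Under *local differential privacy* (LDP), he must learn that cost from noisy records and noisy decisions. The MSGD mechanism of Xiao, Li and Zhang [1] first learns a linear cost model from random offers. It then buys records in batches at the estimated cost plus a safety margin. The main result, [1, Theorem 6], bounds the regret over $T$ records by $\mathcal O(T^{5/6}\sqrt{\log(T^{1/3})})$.

The hard step is to show that the learned model is accurate except with polynomially small probability. Existing arguments for this step fall into two categories. The first applies martingale inequalities over many scales [2], [3], and it is the route taken in [1].¹ The second, which is the shortest we know, solves a recursion for moment generating functions [4]. Both study the *squared* error, whose noise depends on the error being bounded.

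We instead study the error *vector*, multiplied by the number of updates. Its steps are bounded by a constant, so this circularity never arises. Our contributions are as follows.

- We prove the regret bound from one elementary lemma, used once for learning and once for pricing. The only tail inequalities quoted in the proof are those of Markov and Chebyshev.
- We show that [1, Theorem 6] is false for the mechanism exactly as printed. Its gradient is biased on the rounds in which it is used, and its margin omits the scale of the debiased records.
- We correct both points. The collector's update, step sizes, parameters and regret rate are unchanged, and so is the sensitivity used for privacy.

¹ The proofs of [1] are in a supplemental file that we have not seen. Our account follows its main text.

## 2 System Model and Problem Formulation

### 2.1 System Model

We use the model of [1]. A record $\boldsymbol d\in\{0,1\}^n$ of an owner with privacy budget $(\epsilon,\delta)\in(0,1]^2$ has features $\boldsymbol x=[\boldsymbol d,\epsilon,\delta]^\top$. Its cost is $\boldsymbol w^{*\top}\boldsymbol x$, where
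$$\boldsymbol w^*\in\mathcal W=\{\boldsymbol w:\|\boldsymbol w\|\le (n+2)^{-1/2}\}.$$
Norms are Euclidean unless marked otherwise. Note that $|\boldsymbol w^\top\boldsymbol x|\le1$ on $\mathcal W$. The owner spends $\epsilon_I$ on her data and $\epsilon_{II}=\epsilon-\epsilon_I$ on her decision.

In round $t$, an owner holds $Q_t$ records of total cost $c_t$, which are worth $v_t$ to the collector. At price $p_t$, her raw decision is $b_t=\mathbf 1_{\{p_t\ge c_t\}}$. She reports $a_t=b_t$ with probability $q_t=e^{\epsilon_{II}}/(1+e^{\epsilon_{II}})\in[\frac12,\frac34]$, and $a_t=1-b_t$ otherwise. The trade therefore takes place with probability
$$\pi_t=q_tb_t+(1-q_t)(1-b_t)\ \ge\ \tfrac14 .$$

The first $T_\alpha=\lceil\alpha T\rceil$ rounds form the *exploration phase*. There $Q_t=1$ and the owners are i.i.d. The later rounds form the *exploitation phase*. There the owners, batches, values and closing time may depend on the past in any way, provided each round is specified before its coins are tossed. The number of purchased records satisfies $\sum_t a_tQ_t\le T$.

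We keep both assumptions of [1].

**Assumption 1.** *In the exploration phase, $H=2\mathbb E[\boldsymbol x_t\boldsymbol x_t^\top]\succeq\lambda I$ for some $\lambda>0$.*

**Assumption 2.** *In the exploitation phase, $Q_t\ge T^{1/3}$.*

We also spell out three conventions that are implicit there. Costs are nonnegative. Values satisfy $0\le v_t\le VQ_t$ for a constant $V$. The budgets $\epsilon_I$ and $\delta$ may vary among owners but are bounded away from zero. Constants in $\mathcal O(\cdot)$ depend on $n$, $\lambda$, $V$ and these lower bounds.

TABLE 1. Notations.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $b_t,\ a_t$ | raw and reported decision | $\pi_t$ | probability of trade |
| $\tau$ | number of exploration trades | $\hat{\boldsymbol w}$ | learned model |
| $G$ | bound on reported gradients | $B$ | bound on debiased bits |
| $\gamma$ | allowance for learning error | $\xi_t$ | price margin |

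### 2.2 Preliminaries

Our only tool is a variant of the Azuma–Hoeffding inequality for vectors. Its origins are discussed in Section 8.2. All proofs are in the appendices, and Appendix A contains the entire proof of the regret bound.

**Lemma 1.** (Walks without outward drift). *Let $U_0=0$. Let $U_k,Y_k$ $(1\le k\le m)$ be random vectors adapted to a filtration $(\mathcal F_k)$, and suppose that, for constants $L_k$,*
$$\|U_k\|\le\|U_{k-1}+Y_k\|,\qquad \|Y_k\|\le L_k,\qquad \mathbb E[\langle U_{k-1},Y_k\rangle\mid\mathcal F_{k-1}]\le0 .$$
*Then for every $\sigma\in(0,1)$, with probability at least $1-\sigma$,*
$$\|U_m\|^2\le2\log(2/\sigma)\sum_{k=1}^m L_k^2 .$$

### 2.3 Problem Statement

**Regret.** The collector's profit in round $t$ is $a_t(v_t-p_t)$. As in [1, Proposition 1], the benchmark offers the price $c_t$. This is the best price that covers the owner's cost. It is the best of all nonnegative prices when $q_t(v_t-c_t)\ge(1-q_t)v_t$. The regret is $R(T)=\mathbb E\sum_t\Delta_t$, where
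$$\begin{aligned}\Delta_t&=q_t(v_t-c_t)-\pi_t(v_t-p_t)\\&=\pi_t(p_t-c_t)+(2q_t-1)(v_t-c_t)\mathbf 1_{\{p_t<c_t\}} .\end{aligned}\tag{1}$$
Thus the collector must overpay only a little and underpay only rarely.

**Structure of following sections.** Section 3 bounds the learning error under a drift condition, and Section 4 establishes that condition. Section 5 bounds the pricing error. Section 6 states the regret bound, and Section 7 shows that both corrections are needed.

## 3 Online Learning Algorithm for Collector

Algorithm 1 restates MSGD. Here $\tilde{\boldsymbol g}_t$ is the noisy gradient conveyed by the owner (Section 4). The constant $G$ bounds its norm for all owners and all iterates in $\mathcal W$.

> **Algorithm 1** MSGD [1]
>
> 1. Set $\boldsymbol w_1=\boldsymbol 0$ and $\tau=0$.
> 2. For $t=1,\dots,T_\alpha$, offer $p_t\sim U[0,2]$.
>    - If $a_t=1$, increase $\tau$ by one and set $\boldsymbol w_{t+1}=\Pi_{\mathcal W}\big(\boldsymbol w_t-\tilde{\boldsymbol g}_t/(\lambda\tau)\big)$.
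>    - Otherwise set $\boldsymbol w_{t+1}=\boldsymbol w_t$.
> 3. Set $\hat{\boldsymbol w}=\boldsymbol w_{T_\alpha+1}$, and use the pricing rule (5) in all later rounds.

The pricing rule of [1] allows for a learning error of
$$\gamma=\frac G\lambda\sqrt{\frac{624\log(\log(\tau)/\sigma)+1}{\tau}} .\tag{2}$$
The case $\tau<4$ is excluded in [1]. We cover it by reading $\tau$ as $4$ in (2).

### 3.1 A Naive Approach

One might apply Markov's inequality to the familiar $\mathcal O(1/\tau)$ bound on the mean squared error. This bounds the probability of an error above $\gamma$ only by $\mathcal O(1/\log T)$. Assumption 2 puts no upper limit on the batches, and for very large batches $\gamma$ accounts for almost all of the margin. The resulting regret bound would be $\mathcal O(T/\log T)$, so a sharper tail bound is needed.

### 3.2 Our Approach

**Bounding learning gap.** Let $\boldsymbol e_k$ be the error after $k$ updates, and let $\boldsymbol g_k$ be the gradient used in the $k$th update. Projection does not increase the distance to a point of $\mathcal W$, so
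$$\|k\boldsymbol e_k\|\le\|k\boldsymbol e_{k-1}-\boldsymbol g_k/\lambda\|=\big\|(k-1)\boldsymbol e_{k-1}+(\boldsymbol e_{k-1}-\boldsymbol g_k/\lambda)\big\| .\tag{3}$$
This is the first hypothesis of Lemma 1 for $U_k=k\boldsymbol e_k$. Strong convexity supplies the sign condition.

Write $\bar{\boldsymbol g}(\boldsymbol w)$ for the mean of $\tilde{\boldsymbol g}_t$ at the iterate $\boldsymbol w$, *conditional on $a_t=1$*.

**Lemma 2.** *Suppose that $\boldsymbol u\in\mathcal W$ satisfies the drift condition*
$$\langle\boldsymbol w-\boldsymbol u,\bar{\boldsymbol g}(\boldsymbol w)\rangle\ge\lambda\|\boldsymbol w-\boldsymbol u\|^2\quad\text{for all }\boldsymbol w\in\mathcal W .$$
*Then $\Pr[\|\hat{\boldsymbol w}-\boldsymbol u\|>\gamma]\le\sigma$.*

By Assumption 1, the drift condition holds at $\boldsymbol u=\boldsymbol w^*$ whenever the gradients used in the updates are unbiased for $H(\boldsymbol w-\boldsymbol w^*)$. That is the premise of [1, Lemma 1].

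## 4 Perturbation in Exploration Phase

**The printed gradient.** In [1], the owner forms $\tilde{\boldsymbol g}_t=\boldsymbol g_t^*+\boldsymbol Z_t$, where
$$\boldsymbol g_t^*=2\big(\boldsymbol w_t^\top\boldsymbol x_t-2(1-b_t)\big)\boldsymbol x_t$$
and $\boldsymbol Z_t$ is truncated Laplace noise. We need only that $\boldsymbol Z_t$ is uniformly bounded and that, given the owner, it is centered and independent of all other coins.

The owner conveys $\tilde{\boldsymbol g}_t$ through a perturbed record $\tilde{\boldsymbol x}_t$ and two vectors $\boldsymbol l_t,\boldsymbol r_t\ge0$. These minimize $\|\boldsymbol l_t+\boldsymbol r_t\|_1$ subject to
$$-\boldsymbol l_t\le2(\boldsymbol w_t^\top\tilde{\boldsymbol x}_t)\tilde{\boldsymbol x}_t-\tilde{\boldsymbol g}_t\le\boldsymbol r_t .$$
At the optimum, $\boldsymbol r_t$ and $\boldsymbol l_t$ are the positive and negative parts of the middle term. Hence the collector's vector $2(\boldsymbol w_t^\top\tilde{\boldsymbol x}_t)\tilde{\boldsymbol x}_t-\boldsymbol r_t+\boldsymbol l_t$ is exactly $\tilde{\boldsymbol g}_t$.

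**First correction.** The vector $\boldsymbol g_t^*$ is unbiased over all rounds. However, it is used only when $a_t=1$, and this event favors $b_t=1$. We remove the selection bias by inverse probability weighting [5]. The owner knows $\pi_t$, and she conveys
$$\tilde{\boldsymbol g}_t=\boldsymbol g_t^*/\pi_t+4\boldsymbol Z_t .\tag{4}$$
Since $\pi_t\ge\frac14$, this vector is still bounded by a constant $G$.

**Proposition 1.** *In each exploration round, $\rho=\Pr[a_t=1]\ge\frac12$. Under (4), $\bar{\boldsymbol g}(\boldsymbol w)=H(\boldsymbol w-\boldsymbol w^*)/\rho$, so the drift condition holds at $\boldsymbol w^*$.*

**Discussion.** The vector $\boldsymbol g_t^*$ lies in the box $[-6,2]^{n+2}$. The $\ell_1$ diameter of this box is $8(n+2)$, the sensitivity for which [1] calibrates $\boldsymbol Z_t$. The vector $\boldsymbol g_t^*/(4\pi_t)$ lies in the same box. So (4) applies the same privacy mechanism with the same sensitivity, and then multiplies the output by $4$.

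## 5 Perturbation in Exploitation Phase

**Data perturbation.** Each bit $d$ is independently kept with probability $\theta=e^{\epsilon_I/n}/(1+e^{\epsilon_I/n})$ and flipped otherwise. From the reported bit $\tilde d$, the collector computes the unbiased estimate
$$d'=\frac{\tilde d+\theta-1}{2\theta-1}.$$
Let $B\ge1$ be the supremum of $\theta/(2\theta-1)$ over the owners. Then $|d'|\le B$ and $|d'-d|\le B$. Let $\boldsymbol x'_{t,j}$ be the $j$th feature vector of the batch with each $d$ replaced by $d'$.

**Pricing rule.** The price is
$$p_t=\sum_{j=1}^{Q_t}\hat{\boldsymbol w}^\top\boldsymbol x'_{t,j}+\xi_t,\qquad \xi_t=\kappa\sqrt{2Q_t\log\frac2{\sigma'}}+Q_t\gamma\sqrt{n+\epsilon^2+\delta^2}.\tag{5}$$
By the Cauchy–Schwarz inequality, $|p_t-\xi_t|\le BQ_t$ always holds.

**Second correction.** The rule printed in [1] is (5) with $\kappa=1$. The noise in $d'$ has scale $B$, so we take
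$$\kappa=\max\{1,\ B/\sqrt{n+2}\}.\tag{6}$$

**Lemma 3.** *Condition on everything that precedes the coins of an exploitation round $t$, and let $N_t=\sum_j\hat{\boldsymbol w}^\top(\boldsymbol x'_{t,j}-\boldsymbol x_{t,j})$. With probability at least $1-\sigma'$,*
$$|N_t|\le\frac B{\sqrt{n+2}}\sqrt{2Q_t\log\frac2{\sigma'}} .$$
*On this event, if (6) holds and $\|\hat{\boldsymbol w}-\boldsymbol w^*\|\le\gamma$, then $0\le p_t-c_t\le2\xi_t$.*

## 6 Theoretical Analysis

**Learning performance of MSGD.** We can now state the main theorem of [1] in corrected form.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $T\ge2$, and let $\alpha=\sigma=\sigma'=T^{-1/3}$. Then MSGD with (4) and (6) has expected regret*
$$R(T)=\mathcal O\Big(T^{5/6}\sqrt{\log(T^{1/3})}\Big).$$
*When $T_\alpha\ge4$, the same bound holds conditionally on $\tau\ge4$.*

**Discussion.** Exploration, the learning error and the failure events together cost only $\mathcal O(T^{2/3}\sqrt{\log T})$. The exponent $5/6$ comes from the first term of the margin, which costs about $Q_t^{-1/2}\le T^{-1/6}$ per record.

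The proof uses (4) only through the bound $G$ and the drift condition. It therefore applies equally to any bounded gradient that is unbiased on the rounds in which it is used.

## 7 Evaluation of the Printed Mechanism

Neither correction can be dropped.

**Proposition 2.** *Let $\alpha=\sigma=\sigma'=T^{-1/3}$. For each statement below there is a market that satisfies all conditions of Section 2.1, in which $c_t$ is always the best nonnegative price, and in which the statement holds.*

*(a) With the printed gradient and any constant $\kappa\ge0$, $R(T)=\Omega(T)$.*

*(b) With the gradient (4) and the printed value $\kappa=1$, $R(T)=\Omega(T^{11/12})$.*

Part (a) with $\kappa=1$ is the mechanism exactly as printed. In that example every record costs $1/2$, while the learned cost converges to about $0.34$. In part (b) the model is learned correctly, but the privacy noise pushes the price below the cost too often.

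## 8 Related Work

### 8.1 Pricing Data

The market model, MSGD and the regret rate are due to Xiao, Li and Zhang [1]. Their design builds on the contextual pricing algorithm of Amin, Rostamizadeh and Syed [6]. That work already uses uniform exploratory prices, gradient descent on a surrogate square loss, and a safety margin. Our final accounting, which separates exploration, margin and failure events, follows the same pattern.

### 8.2 Concentration of Stochastic Gradient Descent

**Analyses of the squared error.** The learning bound in [1] is adapted from Rakhlin, Shamir and Sridharan [2, Proposition 1]. Its proof uses Freedman's inequality with a union bound over variance scales, and it controls all iterates up to a horizon. Pham, Rinaldo and Sarkar [3] obtain bounds over an infinite horizon. Theorem 1 needs only the last iterate.

For a single iterate, the closest work is that of Harvey, Liaw, Plan and Randhawa [4, Section 4]. They treat nonnegative recursions whose noise is proportional to the square root of the current value, using a recursive bound on moment generating functions. Their theorem could replace Lemma 2 up to constants, with a separate use of Hoeffding's inequality for the price. Inequality (3) removes the state-dependent noise scale, and with it the recursion. One fixed potential grows by a fixed factor per step, and the same lemma handles the price. Zhu, Heath and Mitra [7] also obtain a simple high-probability analysis, but they do so by changing the algorithm to batched updates.

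**Walks in Euclidean space.** We claim no novelty for the ingredients of Lemma 1. Its convexity step goes back to Hoeffding [8]. Dimension-free bounds for vector martingales are due to Kallenberg and Sztencel [9], Pinelis [10] and Hayes [11], and we take the hyperbolic cosine potential from [10]. The sign condition is that of Blackwell's approachability theorem [12]. Weighting by the iteration count is familiar from analyses in expectation, such as [13]. Our simplification is the observation (3) that the rescaled error is itself such a walk.

## 9 Conclusions

The regret bound for MSGD follows from one inequality for bounded walks, applied to the rescaled learning error and to the noise in the price. The bound fails for the mechanism as printed. It holds at the stated rate, for all batch sizes allowed in [1], once the gradient is weighted by the inverse probability of trade and the margin is scaled to the debiased records.

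## Appendix A: Proof of the Regret Bound

### A.1 Proof of Lemma 1

Fix $s>0$. The function $z\mapsto\cosh(s\sqrt z)$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients.

Put $r=\|U_{k-1}\|$ and $L=L_k$. Write $\langle U_{k-1},Y_k\rangle=rLh$, with $h=0$ if $rL=0$. Then $|h|\le1$ and $\mathbb E[h\mid\mathcal F_{k-1}]\le0$. Moreover,
$$\|U_k\|^2\le r^2+2rLh+L^2=\tfrac{1+h}2(r+L)^2+\tfrac{1-h}2(r-L)^2 .$$
Convexity and the addition formula for $\cosh$ give
$$\cosh(s\|U_k\|)\le\cosh(sr)\cosh(sL)+h\sinh(sr)\sinh(sL).$$
The last term has nonpositive conditional mean. With $S=\sum_kL_k^2$, which we may assume positive, it follows that
$$\mathbb E\cosh(s\|U_m\|)\le\prod_k\cosh(sL_k)\le e^{s^2S/2}.$$
Markov's inequality with $s=y/S$ yields $\Pr[\|U_m\|>y]\le2e^{-y^2/(2S)}$. Take $y^2=2S\log(2/\sigma)$. ∎

### A.2 Proof of Lemma 2

The drift condition and the Cauchy–Schwarz inequality give $\|\boldsymbol w-\boldsymbol u\|\le G/\lambda$ on $\mathcal W$. This settles the case $\tau<4$, where $\gamma\ge G/\lambda$.

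Each exploration decision depends only on the owner, price and coins of its own round. Condition on $(a_1,\dots,a_{T_\alpha})$, with $\tau\ge4$. The inputs of different rounds remain independent, and $\tau$ is now fixed. Given the earlier updates, each gradient used has mean $\bar{\boldsymbol g}$ at the current iterate.

Measure the errors $\boldsymbol e_k$ from $\boldsymbol u$. Set $U_k=k\boldsymbol e_k$ and $Y_k=\boldsymbol e_{k-1}-\boldsymbol g_k/\lambda$, and let $\mathcal F_k$ be generated by $\boldsymbol g_1,\dots,\boldsymbol g_k$. Then (3) holds, $\|Y_k\|\le2G/\lambda$, and
$$\mathbb E[\langle U_{k-1},Y_k\rangle\mid\mathcal F_{k-1}]=(k-1)\Big(\|\boldsymbol e_{k-1}\|^2-\tfrac1\lambda\big\langle\boldsymbol e_{k-1},\bar{\boldsymbol g}(\boldsymbol u+\boldsymbol e_{k-1})\big\rangle\Big)\le0 .$$
By Lemma 1, with probability at least $1-\sigma$,
$$\|\hat{\boldsymbol w}-\boldsymbol u\|^2\le\frac{8G^2\log(2/\sigma)}{\lambda^2\tau}\le\gamma^2 .$$
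The last step uses $8\log2\le624\log\log4$. ∎

### A.3 Proof of Proposition 1

Given the owner, $b_t=0$ with probability $c_t/2$, since $c_t\in[0,1]$ and $p_t\sim U[0,2]$. She therefore trades with probability $\frac12+\frac12(2q_t-1)(1-c_t)\ge\frac12$.

Given the owner and the price, $a_t/\pi_t$ has mean $1$ and $a_t\boldsymbol Z_t$ has mean $\boldsymbol 0$. Hence, at the iterate $\boldsymbol w$,
$$\rho\,\bar{\boldsymbol g}(\boldsymbol w)=\mathbb E[a_t\tilde{\boldsymbol g}_t]=\mathbb E[\boldsymbol g_t^*]=2\mathbb E[(\boldsymbol w^\top\boldsymbol x_t-c_t)\boldsymbol x_t]=H(\boldsymbol w-\boldsymbol w^*).$$
The drift condition follows from $H\succeq\lambda I$ and $\rho\le1$. ∎

### A.4 Proof of Lemma 3

The noise $N_t$ is a sum of independent centered terms $\hat w_i(d'-d)$, one for each bit of the batch. Each is bounded by $B|\hat w_i|$, and the squares of these bounds sum to at most $Q_tB^2/(n+2)$. Lemma 1, applied to the partial sums, gives the first claim.

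For the second claim, write
$$p_t-c_t-\xi_t=N_t+\sum_j(\hat{\boldsymbol w}-\boldsymbol w^*)^\top\boldsymbol x_{t,j}.\tag{7}$$
The two terms on the right are bounded in absolute value by the two terms of $\xi_t$. ∎

### A.5 Proof of Theorem 1

By (1), an exploration round has $\Delta_t\le V+2$. In an exploitation round, (1) and $p_t\le\xi_t+BQ_t$ give
$$\Delta_t\le2\xi_t+(B+V)Q_t\mathbf 1_{\{p_t-c_t\notin[0,2\xi_t]\}} .$$
Let $\mathcal E=\{\|\hat{\boldsymbol w}-\boldsymbol w^*\|>\gamma\}$. By Lemma 3 and Assumption 2, the conditional mean of the right side is at most $Q_tM$, where
$$M=2\kappa T^{-1/6}\sqrt{2\log(2/\sigma')}+2\gamma\sqrt{n+2}+(B+V)(\sigma'+\mathbf 1_{\mathcal E}).$$
The quantity $M$ is determined by the exploration phase. Each batch is bought with probability at least $\frac14$, and at most $T$ records are bought. Given the exploration phase, the expected value of $\sum_{t>T_\alpha}Q_t$ is therefore at most $4T$. Hence
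$$R(T)\le(V+2)T_\alpha+4T\,\mathbb E M .\tag{8}$$

Proposition 1 and Lemma 2 give $\Pr[\mathcal E]\le\sigma$. The count $\tau$ is binomial with parameters $T_\alpha$ and $\rho\ge\frac12$, so Chebyshev's inequality gives
$$\Pr[\tau<T_\alpha/4]\le4/T_\alpha.\tag{9}$$
With $T_\alpha=\lceil T^{2/3}\rceil$, (2) and (9) yield $\mathbb E\gamma=\mathcal O(T^{-1/3}\sqrt{\log T})$. Thus $\mathbb EM=\mathcal O(T^{-1/6}\sqrt{\log T})$. Since $\log T=3\log(T^{1/3})$, (8) is the claimed bound.

Finally, if $T_\alpha\ge4$, then $\Pr[\tau\ge4]\ge\frac1{16}$. Conditioning on this event multiplies $\mathbb EM$ by at most $16$. ∎

## Appendix B: Proof of Proposition 2

**The market.** Let $n=1$ and $\epsilon=1$. The bits are independent and uniform, and each owner independently draws $\delta$ uniformly from $\{\frac14,\frac12\}$. The vectors $[d,1,\delta]^\top$ span $\mathbb R^3$, so Assumption 1 holds. All owners split $\epsilon$ in the same way, with $\epsilon_{II}>0$, so $q_t=q>\frac12$.

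Let $Q=\lceil T^{1/3}\rceil$. Each batch has $Q$ records until fewer than $2Q$ remain to be bought. After that, each batch has the remaining number of records, until one is sold. For large $T$ we have $Q\le Q_t<2Q$ and $\sum_{t>T_\alpha}Q_t\ge T-T_\alpha$.

Set $v_t=VQ_t$, where $(2q-1)(V-1)\ge B+2$. Then $c_t$ is the best nonnegative price. Since $p_t-c_t\ge-(B+1)Q_t$, equation (1) gives $\Delta_t\ge Q_t\mathbf 1_{\{p_t<c_t\}}$ in every round.

In each part we find a point $\boldsymbol u$ that satisfies the drift condition. By Lemma 2 and (9), the event
$$\mathcal A=\{\|\hat{\boldsymbol w}-\boldsymbol u\|\le\gamma,\ \tau\ge T_\alpha/4\}$$
has probability at least $\frac12$ for large $T$. On $\mathcal A$ we have $Q_t\gamma=\mathcal O(\sqrt{\log T})$. Suppose that on $\mathcal A$, every exploitation round has $p_t<c_t$ with probability at least $\eta$, given the earlier rounds. Then
$$R(T)\ge\eta\,(T-T_\alpha)/2.\tag{10}$$

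**Part (a).** Take $\epsilon_I=\epsilon_{II}=\frac12$ and $\boldsymbol w^*=[0,\frac12,0]^\top$. Every record costs $\frac12$. In the exploration phase, $(a_t,b_t)$ is therefore independent of $\boldsymbol x_t$, and
$$c^\circ:=2\Pr[b_t=0\mid a_t=1]=\frac{2(1-q)}{(1-q)+3q}=\frac2{1+3\sqrt e}<\frac12 .$$
For the printed gradient,
$$\bar{\boldsymbol g}(\boldsymbol w)=2\mathbb E[(\boldsymbol w^\top\boldsymbol x_t-c^\circ)\boldsymbol x_t]=H(\boldsymbol w-\boldsymbol u),\qquad \boldsymbol u=[0,c^\circ,0]^\top\in\mathcal W .$$
So the drift condition holds at this $\boldsymbol u$.

On $\mathcal A$ we have $\xi_t=o(Q_t)$. By the first claim of Lemma 3, $p_t=(c^\circ+o(1))Q_t<c_t$ with probability at least $1-\sigma'$. Thus (10) holds with $\eta=\frac12$ for large $T$.

**Part (b).** Take $\epsilon_I=\frac1{10}$ and $\boldsymbol u=\boldsymbol w^*=[\frac12,0,0]^\top$. Proposition 1 gives the drift condition. On $\mathcal A$ and for large $T$, we have $\hat w_1\ge\frac14$. Moreover, (7) with $\kappa=1$ gives
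$$p_t-c_t\le N_t+\sqrt{2Q_t\log(2T^{1/3})}+\mathcal O(\sqrt{\log T})<N_t+\sqrt{Q_t\log T}.$$
Hence $p_t<c_t$ whenever $\sum_j(d'_{t,j}-d_{t,j})<-4\sqrt{Q_t\log T}$. Given the earlier rounds, these summands are i.i.d., bounded and centered, with variance
$$\nu=\frac{\theta(1-\theta)}{(2\theta-1)^2}=\frac1{4\sinh^2(1/20)}>99 .$$

We now use Cramér's theorem [14, Section XVI.7]. Let $S_m$ be a sum of $m$ i.i.d. bounded centered variables of variance $\nu>0$, and let $z\to\infty$ with $z=o(m^{1/6})$. Then
$$\Pr[S_m<-z\sqrt{\nu m}]\sim1-\Phi(z),$$
where $\Phi$ is the standard normal distribution function.

Take $m=Q_t$ and $z=4\sqrt{(\log T)/\nu}$. The probability above is $T^{-8/\nu+o(1)}$, which exceeds $T^{-1/12}$ for large $T$. Thus (10) holds with $\eta=T^{-1/12}$. ∎
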